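\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[1]

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\Id}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\coker}{coker}
\renewcommand{\epsilon}{\varepsilon}
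\renewcommand{\phi}{\varphi}

\title[Rational convergence exponents and Newton diagrams]
{Rational convergence exponents of Lasserre's hierarchy under a
constraint qualification, and Newton diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the error of Lasserre's hierarchy at level $r$ either is
$r^{-\alpha+o(1)}$ with $\alpha$ rational or decays faster than every
power of $r$, provided that the quadratic module is Archimedean and the
Mangasarian--Fromovitz condition holds at all global minimizers. Every
rational $\alpha\geq 4$ occurs. For a class of degenerate minimizers,
defined by a Gram matrix condition and a bound on some coefficients, we
compute $\alpha$ from the exponent vectors by linear programming.
\end{abstract}

\maketitle

\section{Introduction}

For $f,g_i,h_j\in\R[x]=\R[x_1,\ldots,x_n]$, let $f_{\min}$ be the value of
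\[
 \mathrm{(POP)}\quad \min f(x)\quad\text{s.t.}\quad
 g_1(x),\ldots,g_l(x)\geq0,\quad h_1(x)=\cdots=h_m(x)=0.
\]
Put $g_0=1$. Let $M_r$ be the set of sums
$\sum_{i=0}^l\sigma_ig_i+\sum_jp_jh_j$ with $\sigma_i\in\sum\R[x]^2$ and
$p_j\in\R[x]$ whose terms have degree at most $2r$, and let
$M=\bigcup_rM_r$. Throughout, the feasible set $K$ is nonempty and $M$ is
\textit{Archimedean}, that is, it contains $C-\sum_jx_j^2$ for some $C$.
The error of Lasserre's hierarchy \cite{L} at level $r$ is
\[
 \epsilon_r=\inf\{\epsilon\geq0\mid f-f_{\min}+\epsilon\in M_r\}.
\]
It tends to $0$, since every polynomial positive on $K$ lies in $M$ by
Putinar's theorem \cite{P}.

The classical second order optimality conditions give $\epsilon_r=0$ for
large $r$ \cite{Mar}, \cite{N}. For degenerate minimizers, Sekiguchi
\cite{S} started from the optimality condition of Vasil'ev \cite{V}. He
obtained sums of squares of power series from an interiority condition on
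the Newton diagram and a regularity condition on the exponents above it.
We ask what determines $\epsilon_r$ when such conditions fail.

Worst case rates are known. The rate $(\log r)^4/r^2$ for Archimedean
modules appears in \cite{B+}, \cite{ZG}. The announcement \cite{B+} also
gives the rate $r^{-4}$ when the active gradients are linearly independent
throughout $K$, and the rate $r^{-6}$ for the Motzkin form on the cube.
Baldi and Ko\v{c}vara \cite{BK} point out that the behavior for a given
objective is unclear, and they conjecture rates for several examples from
computations.

The \textit{Mangasarian--Fromovitz condition} (MFCQ) holds at $z\in K$ if
the $\nabla h_j(z)$ are linearly independent and some vector $e$ orthogonal
to them satisfies $\nabla g_i(z)e>0$ whenever $g_i(z)=0$. In particular it
holds if the gradients of all active constraints are linearly independent.
Our main result needs no assumption on $f$, and the minimizers need not be
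isolated.

\begin{thm}\label{thm:main}
Suppose that $M$ is Archimedean and MFCQ holds at every global minimizer.
Then the limit
\[
 \alpha=\lim_{r\to\infty}\frac{-\log\epsilon_r}{\log r}
\]
exists, and it is a rational number or $\infty$. It is the minimum, over
the global minimizers $z$, of the local orders $\omega_z$ of Definition
$\ref{def:order}$.
\end{thm}

The local order measures how well certificates of bounded degree
approximate $f-f_{\min}$ on small cells near $z$. Sections 3 and 4 compare
it with $\epsilon_r$. For each fixed degree, the order of approximation is
rational or infinite by the Tarski--Seidenberg theorem. However $\omega_z$
is a supremum over all degrees, and its rationality is the main point. In
Section 5 we derive it from a finiteness theorem for sums of squares over a
non-Noetherian valuation ring.

Section 6 computes the local order of a polynomial $p+\sum_\mu F_\mu x^\mu$.
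Here $p$ has a positive definite Gram matrix, the other terms are odd or
negative, and those in the Newton polytope of $p$ are small. The linear
weights which define the Newton diagram are replaced by weights which are
only concave under bisection. For instance,
\[
 x^4+y^6+z^{14}+xy^2z^6
\]
satisfies Vasil'ev's condition and Sekiguchi's interiority condition, and on
the unit ball it has $\epsilon_r=r^{-28+o(1)}$. We also realize every
rational $\alpha\geq4$ on a ball. Together with the upper bound announced in
\cite{B+}, this identifies the set of finite exponents under linear
independence throughout $K$ as $\Q\cap[4,\infty)$. Section 7 treats active
constraints under linear independence and strict complementarity. We do not
determine the factor $r^{o(1)}$, and we do not claim finite convergence when
$\alpha=\infty$.

Several of our tools have earlier sources. Growth inequalities for
polynomials were used for lower degree bounds in \cite{St}, \cite{BS}, and
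non-Archimedean real closed fields for upper bounds in \cite{PD},
\cite{KS}. The finiteness theorem is a real analogue of that of Grauert and
Remmert \cite[Section 6.4]{BGR}. The role of midpoints goes back to
Reznick's mediated sets \cite{R}, and midpoint inequalities describe
tropicalized pseudo-moments in \cite{BRSVY}.

\section{Preliminaries}

Let $\Sigma_N$ be the cone of sums of squares of polynomials of degree at
most $N$. We write $|v|$ for the Hermitian norm of a vector, $|\beta|$ for
the degree of an exponent vector, and $\|q\|$ for the largest absolute value
of a coefficient of $q$. The parameter $\rho>0$ is always small. Constants
$C$ may depend on the data and on fixed degrees, but not on $r$, $\rho$ or
the center of a cell. For a function $E\geq0$ put
\[
 \ord E=\liminf_{\rho\to0}\frac{\log E(\rho)}{\log\rho}.
\]
If $E$ is semialgebraic, this is a limit. For semialgebraic geometry we
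refer to \cite{BCR}.

Let $F,G_1,\ldots,G_l$ be real analytic near $0\in\R^d$ with $G_i(0)\geq0$,
and put $G_0=1$. Call $i$ \textit{active} if $G_i(0)=0$. Assume that some
$e\in\R^d$ satisfies $\nabla G_i(0)e>0$ for all active $i$. The letter $U$
denotes a closed ball about $0$ inside the domain of these functions, so
small that on $U$ we have $\nabla G_i\,e>0$ for active $i$ and $G_i>0$ for
the others. Let $U_+=\{b\in U\mid G_i(b)\geq0\text{ for all }i\}$. For
$b\in U_+$ define
\[
 |v|_{b,\rho}^2=\frac{|v|^2}{\rho^2}
 +\sum_{i=1}^l\frac{|\nabla G_i(b)v|^2}{\rho^2(G_i(b)+\rho^2)}.
\]
The \textit{cell} $B(b,\rho)$ is the set of $y\in\R^d$ with
$|y-b|_{b,\rho}\leq1$, and $B_\C(b,\rho)$ is the set of such $y\in\C^d$.
If $l=0$, these are balls of radius $\rho$.

Shortening $e$, we may assume $|\rho^2e|_{b,\rho}\leq1/2$. Let $\Lambda$ be
the positive definite matrix with $|\Lambda\xi|_{b,\rho}=|\xi|$. The
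\textit{cell coordinates} $\xi$ are given by $y=b+\rho^2e+\Lambda\xi$. The
cell lies between the balls $|\xi|\leq1/2$ and $|\xi|\leq3/2$. By Taylor's
formula, the functions $\widetilde G_i(\xi)=G_i(y)/(G_i(b)+\rho^2)$ satisfy
\begin{equation}\label{eq:normal}
 \widetilde G_i(0)\geq1/C,\qquad
 |\widetilde G_i(\xi)|\leq C\quad(\xi\in\C^d,\ |\xi|\leq2).
\end{equation}
Hence they are bounded below by a positive constant on a fixed real ball
about $\xi=0$. Consequently, if $\sigma_i\in\Sigma_N$ and
$\sum_i\sigma_iG_i=O(1)$ on the cell, then
\begin{equation}\label{eq:bounded}
 (G_i(b)+\rho^2)\,\|\sigma_i\|\leq C\quad\text{in cell coordinates.}
\end{equation}

\begin{definition}\label{def:order}
Put
\[
 E_N(b,\rho)=\inf_{\sigma_i\in\Sigma_N}\ \sup_{B(b,\rho)}
 \Bigl|F-\sum_{i=0}^l\sigma_iG_i\Bigr|,\qquad
 E_N(\rho)=\sup_{b\in U_+}E_N(b,\rho),
\]
and $\omega_U=\sup_N\ord E_N$. The \textit{local order} is
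$\sup_U\omega_U$. If $l=0$, it is denoted by $\omega(F)$.

Let $z$ be a global minimizer of (POP) satisfying MFCQ. Some $d=n-m$ of the
functions $x_j-z_j$ form a chart $y$ of $\{h=0\}$ at $z$, with an analytic
semialgebraic inverse $x(y)$. The local order of $F=f(x(y))-f_{\min}$ and
$G_i=g_i(x(y))$ is denoted by $\omega_z$. In this case each $E_N$ is
semialgebraic.
\end{definition}

Polynomials of bounded degree can be replaced by holomorphic maps.

\begin{lemma}\label{lemma:trunc}
For $A,C,\eta>0$ there is $N$ such that the following holds for small $\rho$
and all $b\in U_+$. Let $q_0,\ldots,q_l$ be holomorphic vector valued maps
on $B_\C(b,\rho)$, real at real points, with $|q_i|\leq\rho^{-C}$. If
$|F-\sum_iG_i|q_i|^2|\leq C\rho^A$ on $B(b,\rho)$, then
$E_N(b,\rho^{1+\eta})\leq(C+1)\rho^A$.
\end{lemma}

\begin{proof}
We have $|v|_{b,\rho}\leq\rho^\eta|v|_{b,\rho^{1+\eta}}$. By Cauchy's
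estimates on complex lines through $b$, the Taylor polynomial of $q_i$ of
degree $N$ differs from $q_i$ by at most $2\rho^{\eta N-C}$ on
$B(b,\rho^{1+\eta})$. It suffices to take $\eta N>A+2C$.
\end{proof}

From now on we assume $f_{\min}=0$.

\section{Necessary condition}

A certificate of level $r$ yields certificates of bounded degree on cells of
size slightly less than $1/r$.

\begin{thm}\label{thm:nec}
Let $z$ be a global minimizer satisfying MFCQ. For every ball $U$ as above
in its chart,
\[
 \limsup_{r\to\infty}\frac{-\log\epsilon_r}{\log r}\leq\omega_U.
\]
\end{thm}

We use Sadullaev's inequality \cite{Sad}: if $E,E'$ are compact subsets of
an irreducible complex affine variety and $E$ is not pluripolar in it, then
$\sup_{E'}|q|\leq C^{\deg q}\sup_E|q|$ for all polynomials $q$. It extends
to vectors of polynomials by taking scalar products with unit vectors.

\begin{proof}
Suppose that $A>0$ and $\epsilon_r<r^{-A}$ for infinitely many $r$. For such
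$r$ put $\rho=1/r$. In the chart we have
\[
 F+\rho^A=\sum_iG_i|q_i|^2,
\]
where each $q_i$ is a vector of polynomials of degree at most $r$ in $x(y)$.
By MFCQ there is a fixed real ball on which all $G_i$ are positive, and
there $|q_i|\leq C$. Sadullaev's inequality, applied to the component of
$\{h=0\}$ through $z$, gives $|q_i|\leq C^r$ on a fixed complex neighborhood
of $U$.

For $b\in U_+$ consider
\[
 \Psi(\zeta)=b+\Lambda\zeta+C_0\rho^2\Bigl(1+\sum_j\zeta_j^2\Bigr)e,
 \qquad \zeta\in\C^d,\ |\zeta_j|\leq c_0r.
\]
Let $\zeta$ be real and $s=\rho^2(1+|\zeta|^2)$. Then
\[
 |\nabla G_i(b)\Lambda\zeta|\leq\rho|\zeta|\sqrt{G_i(b)+\rho^2}
 \leq G_i(b)+s,
\]
so $G_i(\Psi(\zeta))\geq C_0s/C-C(s+C_0^2s^2)$ for active $i$. Choose $C_0$
large and then $c_0$ small. For large $r$, the map $\Psi$ takes values in
the above neighborhood, and $G_i(\Psi(\zeta))\geq\rho^2$ for all $i$ and all
real $\zeta$.

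Thus the plurisubharmonic function $\log|q_i\circ\Psi|$ is at most $Cr$
everywhere and at most $\log(Cr)$ at real points. In a half disc of radius
$c_0r$, the arc has harmonic measure $O(|\zeta_j|/r)$ at $\zeta_j$. The two
constants theorem, used in one variable after another, gives
\[
 |q_i(\Psi(\zeta))|\leq Cr\exp(C|\zeta|).
\]

Next we show that $\Psi$ maps a ball of bounded radius onto a set containing
$B_\C(b,\rho)$. We have
$\Lambda^{-1}(\Psi(\zeta)-b)=\zeta+(1+\sum_j\zeta_j^2)w$ with $w$ real and
$|w|\leq C_0$. After a real rotation, $w=(w_1,0,\ldots,0)$. Finding a
preimage of a point of the unit ball then amounts to solving
$w_1\zeta_1^2+\zeta_1=\gamma$ with $|\gamma|\leq C$. This equation has a
root with $|\zeta_1|\leq2|\gamma|$.

Therefore $|q_i|\leq Cr$ on $B_\C(b,\rho)$. For each $\eta>0$, Lemma
\ref{lemma:trunc} gives $N$ with $E_N(\rho^{1+\eta})\leq C\rho^A$ along a
sequence $\rho\to0$. Since $E_N$ is semialgebraic,
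$\ord E_N\geq A/(1+\eta)$.
\end{proof}

\section{Sufficient condition}

Conversely, local certificates can be glued.

\begin{thm}\label{thm:suff}
Under the assumptions of Theorem $\ref{thm:main}$, take finitely many charts
at global minimizers, with balls $U$ whose interiors cover the set $Z$ of
global minimizers. Then
\[
 \liminf_{r\to\infty}\frac{-\log\epsilon_r}{\log r}\geq\min_U\omega_U.
\]
\end{thm}

Fix $0<A<\min_U\omega_U$. Let
$u=(u_1,\ldots,u_s)=(g_1,\ldots,g_l,x_1,\ldots,x_n)$, and choose $R$ with
$R\pm u_i\in M$. Put $I_i=[0,R]$ for $i\leq l$ and $I_i=[-R,R]$ for $i>l$.
For $\nu\in\prod_iI_i$ let
\[
 \delta_i=\begin{cases}\rho\sqrt{\nu_i+\rho^2},&i\leq l,\\
 \rho,&i>l,\end{cases}
 \qquad c_i=\delta_i^2-(u_i-\nu_i)^2.
\]
The proof rests on the next lemma.

\begin{lemma}\label{lemma:local}
There are $N$ and $C$ such that, for small $\rho$ and all $\nu$,
\[
 f+C\rho^A\in M_N+\sum_i\tau_ic_i
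 \quad\text{with }\tau_i\in\Sigma_N,\ \|\tau_i\|\leq\rho^{-N}.
\]
\end{lemma}

\begin{proof}
Write $q\preceq q'$ if $q'-q$ has such a representation, with some $N$
independent of $\nu$ and $\rho$. For a number $a>0$, write $|q|\preceq a$ if
$q^2\preceq a^2$. This implies $\pm q\preceq a$, because
$2a(a\pm q)=(a\pm q)^2+a^2-q^2$. Such bounds can be multiplied, and they can
be added at the cost of a constant factor. We use these rules a bounded
number of times, with factors whose coefficients are at most $\rho^{-C}$.

Let $\theta>0$ be a small constant. First consider the compact set of those
$\nu$ at distance at least $\theta$ from $u(Z)$. There is $\theta'>0$ such
that all the polynomials $f+|u-\nu|^2-\theta'$ are positive on $K$. By
compactness they lie in the convex hull of finitely many polynomials
positive on $K$, hence in one $M_N$. Adding $\sum_ic_i$ shows $f\succeq0$.

Now let $|\nu-u(z')|<\theta$ with $z'\in Z$. If $\theta$ is small, one of
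our balls $U$ contains the ball of radius $2\theta$ about $y(z')$. In this
chart, let $b^0$ be the value of $y$ at the point
$(\nu_{l+1},\ldots,\nu_s)$, and put $a=x(b^0)$. Then
\[
 |y_j-b^0_j|\preceq\rho,\qquad |x_j-a_j|\preceq C\theta.
\]
For a fixed $q\in\R[x]$, let $T_Dq\in\R[y]$ be the Taylor polynomial of
$q(x(y))$ at $b^0$ of degree less than $D$. Expand $q$ at $a$ in the local
coordinates $(y,h)$ of $\R^n$. This shows that $q-T_Dq$ is congruent modulo
$\langle h_1,\ldots,h_m\rangle$ to a polynomial vanishing to order $D$ at
$a$, with all degrees and coefficients bounded. Take $q=x_j$ and $D=2$. For
$\Delta=\sum_j(x_j-a_j)^2$ we obtain
$\Delta\preceq C\rho^2+C\theta^2\Delta$, with $C$ independent of $\theta$.
So $\Delta\preceq C\rho^2$ if $\theta$ is small. For every fixed $q$ and $D$
it follows that
\begin{equation}\label{eq:taylor}
 |q-T_Dq|\preceq C\rho^D.
\end{equation}

In particular, the quadratic polynomial
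\[
 W(y)=\frac{|y-b^0|^2}{\rho^2}
 +\sum_{i=1}^l\frac{(T_2g_i(y)-\nu_i)^2}{\delta_i^2}
\]
satisfies $W\preceq C_1$ for a constant $C_1$. Nonnegative quadratic
polynomials are sums of squares. Hence, if $W\geq C_1+1$ on $\R^d$, then
$-1\succeq0$ and $f=(f+1)-1\succeq0$.

Otherwise choose $y^*$ with $W(y^*)<C_1+1$. Then $|y^*-b^0|\leq C\rho$ and
$|G_i(y^*)-\nu_i|\leq C\delta_i$, so $G_i(y^*)\geq-C\rho^2$. For a large
constant $C_2$, the point $b=y^*+C_2\rho^2e$ therefore lies in $U_+$. It
satisfies $W(b)\leq C$ and $|G_i(b)-\nu_i|\leq C\delta_i$. The latter gives
$\nu_i+\rho^2\leq C(G_i(b)+\rho^2)$. Since also
$|\nabla G_i(b)-\nabla G_i(b^0)|\leq C\rho$, we get
$|y-b|_{b,\rho}^2\leq C(1+W(y))$ on $\R^d$. Thus the coordinates of the cell
$B(b,\rho)$ satisfy $|\xi_j|\preceq C$.

As $A<\omega_U$, there are sums of squares $\sigma_i(y)$ of bounded degree
with $|F-\sum_i\sigma_iG_i|\leq\rho^A$ on $B(b,\rho)$. By
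\eqref{eq:bounded}, $|\sigma_i|\preceq C\rho^{-2}$. Take $D\geq A+2$. The
polynomial $T_Df-\sum_i\sigma_iT_Dg_i$ is $O(\rho^A)$ on the cell, so its
coefficients in $\xi$ are $O(\rho^A)$. With \eqref{eq:taylor} we obtain
$|f-\sum_i\sigma_ig_i|\preceq C\rho^A$, and hence $f+C\rho^A\succeq0$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:suff}$]
Fix $\eta>0$ and put $\zeta=\rho^L$ with a large constant $L$. Parametrize
$I_i$ by $u=R(1-\cos\vartheta)/2$ if $i\leq l$, and by $u=R\cos\vartheta$
otherwise. Then $\sqrt u$, respectively $u$, is Lipschitz in $\vartheta$.
Hence there are smooth even $2\pi$-periodic functions $\chi_{\nu_i}$,
indexed by $O(1/\rho)$ points $\nu_i\in I_i$, such that
\[
 \sum_{\nu_i}\chi_{\nu_i}^2=1,\qquad
 |\chi_{\nu_i}^{(j)}|\leq C_j\rho^{-j},\qquad
 c_i\geq0\text{ on the support of }\chi_{\nu_i}.
\]
Truncate their cosine series at degree $\rho^{-1-\eta}$. The errors decay
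faster than every power of $\rho$. We obtain polynomials $\phi_{\nu_i}(u_i)$
such that, with $S_i=\sum_{\nu_i}\phi_{\nu_i}^2$, the polynomials
\[
 2-\phi_{\nu_i}^2,\qquad \zeta+\phi_{\nu_i}^2c_i,\qquad \zeta^2-(S_i-1)^2
\]
are nonnegative for $u_i\in I_i$. By the Markov--Luk\'acs theorem they lie
in $M_r$ with $r=O(\rho^{-1-\eta})$.

Let $\preceq$ now refer to membership in such an $M_r$. Put
$\tilde f=f+C\rho^A$ and $\Phi_\nu=\prod_i\phi_{\nu_i}$. Lemma
\ref{lemma:local} and the Archimedean property give
\[
 \Phi_\nu^2\tilde f\succeq\sum_i\tau_i\Phi_\nu^2c_i
 \succeq-2^s\zeta\sum_i\tau_i\succeq-\zeta\rho^{-C}.
\]
In the middle step the factors $\phi_{\nu_j}^2$ are removed one at a time,
so that we only multiply by sums of squares. Summing over $\nu$ yields
$S_1\cdots S_s\tilde f\succeq-\zeta\rho^{-C}$, with $C$ independent of $L$.
Moreover $|(S_1\cdots S_s-1)\tilde f|\preceq C\zeta$. For large $L$ we
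conclude that $\tilde f+\rho^A\succeq0$. Thus
$\epsilon_r=O(r^{-A/(1+\eta)})$.
\end{proof}

\section{Rationality}

\begin{thm}\label{thm:rational}
In the chart at a global minimizer satisfying MFCQ, every $\omega_U$ belongs
to $\Q\cup\{\infty\}$.
\end{thm}

We will pass to a worst cell over a valued field, and show that finitely
many data control its certificates of all degrees. If $\omega_U$ were
irrational, these data could be deformed to give a still worse cell.

\subsection{A finiteness theorem}

Let $\cO$ be a valuation ring with value group $\R$ and maximal ideal $\fm$.
Assume that it contains a field $k$ of characteristic zero which maps onto
$\cO/\fm$, and elements $t^s$ $(s\geq0)$ of value $s$ with
$t^st^{s'}=t^{s+s'}$. Put
\[
 \cA=\cO[\xi_1,\ldots,\xi_d],\qquad \cB=k[\xi_1,\ldots,\xi_d]\subset\cA.
\]
A bar denotes reduction modulo $\fm$. The ring $\cA$ is not Noetherian, but
it is coherent: its finitely generated ideals are finitely presented
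\cite[Theorem 7.3.3]{G}.

Let $Q$ be a quadratic form on a finite free $\cA$-module $P$, and write
$Q(\cdot,\cdot)$ for its bilinear form. Let $T$ be the set of finite sums of
values of $Q$. For an ideal $I$ put
\[
 J=\{g\in P\mid-Q(g)\in T+I\},\qquad H=I+Q(J,J).
\]
By the parallelogram law, $J$ is a submodule. The set $(T+I)\cap-(T+I)$ is
an ideal, since every element of $\cA$ is a difference of two squares. It
contains $I$ and all $Q(g)$ with $g\in J$. Hence
\begin{equation}\label{eq:support}
 H\subset T+I.
\end{equation}

\begin{thm}\label{thm:finite}
If $I$ is finitely generated and contains some $t^\alpha$ with $\alpha>0$,
then $J$ is finitely generated.
\end{thm}

The first of the following two lemmas allows Noetherian induction. The
second treats generic points.

\begin{lemma}\label{lemma:filtration}
Let $X$ be a finitely presented $\cA$-module killed by some $t^\alpha$.
\begin{enumerate}
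\item No nonzero element of $X$ is killed by $\fm$.
\item If $Y\subset X$ is a submodule and $Y_\fp=0$ for a prime $\fp$ of
$\cB$, then $\Ann_\cB Y\not\subset\fp$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that $X$ has a finite filtration with quotients
$(\cB/\fp_j)\otimes_k\cO/(t^{s_j})$, where the $\fp_j$ are prime. Each such
quotient is free over $\cO/(t^{s_j})$, which gives (1). It is also free over
$\cB/\fp_j$. So $Y_\fp=0$ forces $\fp_j\not\subset\fp$ whenever the $j$th
quotient of the induced filtration of $Y$ is nonzero. The product of these
$\fp_j$ kills $Y$, which gives (2).

By coherence we may assume $X=\cA/\fa$. Each $\fa_s=(\fa:t^s)$ is finitely
generated, and $t^sX/t^{s+\theta}X\cong\cA/(\fa_s+t^\theta\cA)$. Call the
interval $[s,s+\theta]$ \textit{good} if
\[
 \fa_s+t^\theta\cA=\bar\fa_s\cA+t^\theta\cA.
\]
Then $t^sX/t^{s+\theta}X$ has the required filtration, induced by a prime
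filtration of $\cB/\bar\fa_s$. For each $s$ and small $\theta$, the
generators of $\fa_s$ are congruent to their reductions modulo $t^\theta$.
Hence $[s,s+\theta]$ is good.

Next fix $s^*>0$. Since $\cB$ is Noetherian, $\bar\fa_s$ equals a fixed
ideal $\fb$ on some interval $[s_0,s^*)$. For small $\theta$ and
$s=s^*-\theta$ we have
$\fb\subset\fa_{s_0}+t^\theta\cA\subset\fa_s+t^\theta\cA$. Suppose that
$g\in\fa_s$ is not in $\fb\cA+t^\theta\cA$. Then $g\equiv t^ug_1$ modulo
$\fb\cA$, with $0\leq u<\theta$ and $\bar g_1\notin\fb$. But
$t^ug_1\in\fa_s+t^\theta\cA$ implies $\bar g_1\in\bar\fa_{s+u}=\fb$, a
contradiction. Thus $[s,s^*]$ is good for all $s<s^*$ close to $s^*$.

By these two facts, the set of $s$ for which $X/t^sX$ has the required
filtration cannot have a finite supremum.
\end{proof}

We use the Ax--Kochen--Ershov theorem in the following form
\cite[Section 4.6]{PD2}. An extension of henselian valued fields of residue
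characteristic zero is elementary if the extensions of residue fields and of
value groups are elementary. A \textit{Gram sum} means a finite sum of
matrices $gg^T$, and $\Id$ is the identity matrix.

\begin{lemma}\label{lemma:lattice}
Let $V$ be a henselian valuation ring satisfying the assumptions on $\cO$,
with a field $k'$ in place of $k$. Let $\cL$ be a finitely generated module
of symmetric $a\times a$ matrices over $V$ which contains
$t^\alpha\Sym_a(V)$. Then the module
\[
 Y=\{g\in V^a\mid gg^T+S\in\cL\text{ for some Gram sum $S$ over }V\}
\]
is finitely generated.
\end{lemma}

\begin{proof}
Let $Y_p$ be the set of $g$ for which $S$ can be chosen with $p$ terms. That
$Y_p$ lies in the span of $a$ of its elements is a first order statement. So
is, for each $p'$, the statement that every element of $Y_{p'}$ is a
combination of $a$ elements of $Y_p$. The module $Y$ is finitely generated
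if and only if all these statements hold for some $p$. By the
Ax--Kochen--Ershov theorem we may therefore replace $V$ by a maximal
immediate extension. Its fraction field $E$ is spherically complete.

We have $t^\alpha V^a\subset Y\subset V^a$, so
$g\mapsto\inf\{|c|\mid g\in cY\}$ is an ultrametric norm on $E^a$. Over a
spherically complete field every such norm has an orthogonal basis
\cite[Section 2.4.4]{BGR}. The value group is $\R$, so the closed unit ball
$Y^+$ is free, and $\fm Y^+\subset Y\subset Y^+\subset V^a$. All vectors
occurring in a Gram sum in $\cL$ lie in $Y$. Thus we may replace $V^a$ by
$Y^+$, and $\cL$ by its intersection with the symmetric tensors of $Y^+$.
Now $\fm V^a\subset Y$, and we must prove $Y=V^a$.

Choose $s>0$ so that the generators of $\cL$ are congruent modulo $t^{3s}$
to their reductions. These span a subspace $\bar\cL\subset\Sym_a(k')$. Since
$t^sV^a\subset Y$, there is a Gram sum $S$ with $t^{2s}\Id+S\in\cL$. Hence
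\[
 t^{2s}(\Id+t^sX)+S\in\bar\cL\otimes V\quad\text{for some }X\in\Sym_a(V).
\]
By Hensel's lemma, a symmetric matrix congruent to $\Id$ is the Gram sum of
a basis of $V^a$. Multiplying by $2t^{-2s}$, we find a Gram sum $S'$ over
$E$ with $\Id+S'\in\bar\cL\otimes E$.

We descend this relation to $k'$. The henselization of $k'(t^\Q)$ is an
elementary substructure of $E$, so the relation has a solution over a
Laurent series field $k'((w))$. Clearing denominators and truncating, we get
\[
 w^{2j}(\Id+wX(w))+S(w)\in\bar\cL[w],
\]
where $X(w)$ is a symmetric polynomial matrix and $S(w)$ is a Gram sum over
$k'[w]$. If $k'$ is formally real, put $w_0=C^{-1}(1+\sum c^2)^{-1}$, where
$c$ runs over the coefficients of $X$ and $C$ is a large integer. Then
$\frac12\Id+w_0X(w_0)$ is positive definite in every ordering of $k'$. It is
a Gram sum, by diagonalization and because totally positive elements are
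sums of squares. If $k'$ is not formally real, every symmetric matrix is a
Gram sum and we take $w_0=1$. In both cases $\Id+S''\in\bar\cL$ for a Gram
sum $S''$ over $k'$.

Lift this matrix to $\Id+X'+S''\in\cL$ with $\bar X'=0$. As $\Id+X'$ is the
Gram sum of a basis, that basis lies in $Y$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:finite}$]
Among the finitely generated modules $J_0$ with
$t^\alpha P\subset J_0\subset J$, choose one for which
$\mathfrak c=\Ann_\cB(J/J_0)$ is maximal. Suppose $\mathfrak c\neq\cB$, and
let $\fp$ be a minimal prime over $\mathfrak c$. It suffices to prove that
$J_\fp$ is finitely generated. Indeed, by Lemma \ref{lemma:filtration} (2),
adding its generators to $J_0$ would enlarge $\mathfrak c$.

By \eqref{eq:support} we may replace $I$ by $I+Q(J_0,J_0)$ without changing
$J$. Choose $j\geq1$ with $\fp^jJ_\fp\subset(J_0)_\fp$, and put
\[
 L=\{g\in P_\fp\mid\fp^jg\subset(J_0)_\fp\},\quad
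 W=(I_\fp+Q(L,L))/I_\fp,\quad \fb=(\fp^{2j},t^\alpha).
\]
By coherence $L$ and $W$ are finitely presented. We have $\fb W=0$ and
$\fb L\subset J_\fp\subset L$. Thus $Q$ induces a quadratic map
$L/\fb L\to W$. Clearing denominators by squares shows that $J_\fp/\fb L$
consists of the $g$ for which $Q(g)+\sum_iQ(g_i)=0$ in $W$ with some
$g_i\in L/\fb L$.

Let $k'\supset k$ be a coefficient field of the Artinian ring
$\cB_\fp/\fp^{2j}$. Then $\cA_\fp/\fb$ is finite and free over
$k'\otimes_k\cO/(t^\alpha)$. Every nonzero element of $k'\otimes_k\cO$ is
some $t^s$ times an element with nonzero reduction. Hence the localization
at $k'\otimes\fm$ is a valuation ring with value group $\R$ and residue
field $k'$. Let $V$ be its henselization. The ring
$k'\otimes_k\cO/(t^\alpha)$ is local with nil maximal ideal, so it equals
$V/(t^\alpha)$.

Choose a surjection $V^a\to L/\fb L$. The linear map $\Sym_a(V)\to W$ given
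by $gg^T\mapsto Q(g)$ has a finitely generated kernel $\cL$, since $W$ is
finitely presented over $V$. The module $Y$ of Lemma \ref{lemma:lattice}
maps onto $J_\fp/\fb L$. Therefore $J_\fp$ is finitely generated.
\end{proof}

\subsection{Semialgebraic families}

Fix $D$ and $C$. Let $\mathcal P$ be the compact set of tuples
$p=(p_*,p_0,\ldots,p_l)$ of real polynomials in $\xi$ of degree less than
$D$, with coefficients bounded by $C$ and with $p_i(0)\geq1/C$ for
$0\leq i\leq l$. Put
\[
 d_N(p)=\inf_{\sigma_i\in\Sigma_N}\Bigl\|p_*-\sum_i\sigma_ip_i\Bigr\|.
\]
As in \eqref{eq:bounded}, nearly optimal $\sigma_i$ are uniformly bounded.
Hence $d_N$ is continuous on $\mathcal P$.

\begin{prop}\label{prop:family}
Let $\cF\subset[0,1]\times\mathcal P$ be semialgebraic with nonempty fibers
over all small $\rho>0$, and let
$d_N(\rho)=\sup\{d_N(p)\mid(\rho,p)\in\cF\}$. Then $\alpha=\sup_N\ord d_N$
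belongs to $\Q\cup\{\infty\}$.
\end{prop}

\begin{proof}
By continuity, passing to the closure of $\cF$ does not change $\ord d_N$.
So let $\cF$ be closed. Suppose that $\alpha$ is finite and irrational. In
particular $\alpha>0$.

\textit{Step 1: a worst member.}
Choose $(\rho_N,p^N)\in\cF$ with $0<\rho_N<1/N$ and
$d_N(p^N)\geq\rho_N^{\alpha+1/N}$. Fix a nonprincipal ultrafilter. On the
ultrapower of $\R$ put $v(a)=\lim\log|a_N|/\log\rho_N$. The quotient
\[
 R=\{v>-\infty\}/\{v=\infty\}
\]
is Robinson's asymptotic field \cite{LR}. It is real closed, being the
residue field of a convex subring of a real closed field. On it $v$ is a
valuation with value group $\R$ and convex valuation ring $\cO$. This ring
contains a real closed coefficient field $k\supset\R$. Let $t^s$ be the
class of $(\rho_N^s)$, and $p$ the class of $(p^N)$. A closed semialgebraic
set is a finite union of sets defined by weak inequalities, so
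$(t,p)\in\cF(R)$.

Consider $Q(g)=\sum_{i=0}^lp_ig_i^2$ on $\cA^{l+1}$. An identity in $\cA$
has some finite degree and can be lifted to sequences. By the choice of the
$p^N$ it follows that
\begin{equation}\label{eq:worst}
 p_*\notin T+t^\beta\cA\qquad\text{for all }\beta>\alpha.
\end{equation}
Take $I=(p_*,t^\alpha)$. By Theorem \ref{thm:finite}, $J$ and $H$ are
finitely generated.

\textit{Step 2: no cancellation.}
For finitely many $g^j\in R[\xi]^{l+1}$ we have
\begin{equation}\label{eq:integral}
 \sum_jQ(g^j)\in\cA\ \Longrightarrow\ g^j\in\cA^{l+1}\text{ for all }j.
\end{equation}
Otherwise scaling and reduction would give a nontrivial relation
$\sum_j\bar Q(\bar g^j)=0$ in $k[\xi]$. This is impossible, because all
$\bar p_i$ are positive near $0$. Furthermore
\begin{equation}\label{eq:aniso}
 \sum_jQ(g^j)\in\fm H\ \Longrightarrow\ g^j\in\fm J\text{ for all }j.
\end{equation}
Indeed, $\sum_jQ(t^{-s}g^j)\in H$ for some $s>0$. Then $t^{-s}g^j\in J$ by
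\eqref{eq:integral} and \eqref{eq:support}.

\textit{Step 3: deformation.}
Let $\mathbf v=(v_i)$ be a finite list of generators of $J$ which includes
$t^\alpha$ times the standard basis. The list $\mathbf w$ consisting of
$p_*$, $t^\alpha$ and all $Q(v_i,v_j)$ generates $H$. By coherence, the
relations among $\mathbf v$ and among $\mathbf w$ are generated by the
columns of finite matrices $X$ and $Y$. We include in $Y$ the trivial
relations between $t^\alpha$ and the other members of $\mathbf w$.

Let $\cO_0\subset\cO$ be a finitely generated $k$-algebra containing $t$,
$t^\alpha$ and the coefficients of $p,\mathbf v,X,Y$. The module $H$ is
torsion free, hence flat, over $\cO$. Flatness of a finitely presented
module descends to a finite stage of a filtered union of base rings
\cite[Th\'eor\`eme 11.2.6]{EGA}. After enlarging $\cO_0$, the cokernel of
$Y$ over $\cO_0[\xi]$ is therefore flat over $\cO_0$.

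We claim that there is a $k$-algebra map $\cO_0\to\cO$, $c\mapsto c'$, with
\[
 c'\equiv c\bmod\fm,\qquad t'=t,\qquad (t,p')\in\cF(R),\qquad
 (t^\alpha)'=t^{\alpha'}
\]
for some $0<\alpha'<\alpha$. Take generators $c_i$ of $\cO_0$ and a rational
$\theta>0$ with $|c_i-\bar c_i|\leq t^\theta$ in the ordered field $R$.
Consider all $k$-algebra maps $\cO_0\to R$ satisfying
$|c_i'-\bar c_i|\leq t^\theta$, $t'=t$ and $(t,p')\in\cF(R)$. The possible
images of $t^\alpha$ form a semialgebraic subset of $R$ defined over $k(t)$.
Its finitely many boundary points are algebraic over $k(t)$, so the nonzero
ones have rational value. The set contains $t^\alpha$, and $\alpha$ is
irrational. Hence it contains $t^{\alpha'}$ for all $\alpha'$ near $\alpha$,
which proves the claim.

Let $Q'$ be the form defined by $p'$, and let $J'$ and $H'$ be generated by
$\mathbf v'$ and $\mathbf w'$. Because of the trivial relations, the kernel
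of the surjection $\coker Y'\to H'$ is killed by $t^{\alpha'}$. By flatness
it is zero. Since $X'\equiv X$ and $Y'\equiv Y$ modulo $\fm$, vectors
$\mathbf a$ with entries in $\cA$ satisfy
\begin{equation}\label{eq:transfer}
 \mathbf a\cdot\mathbf w'\in\fm H'\Rightarrow\mathbf a\cdot\mathbf w\in\fm H,
 \qquad
 \mathbf a\cdot\mathbf v\in\fm J\Rightarrow\mathbf a\cdot\mathbf v'\in\fm J'.
\end{equation}

\textit{Step 4: transport of a certificate.}
Choose a rational $\beta\in(\alpha',\alpha)$ and $N$ such that
$d_N(\rho)<\rho^\beta$ for small $\rho$. Tarski's transfer principle gives
$g^j\in R[\xi]^{l+1}$ with
\[
 \sum_jQ'(g^j)-p_*'\in t^\beta\cA\subset\fm H'.
\]
Property \eqref{eq:integral} holds for $Q'$ too, so $g^j\in\cA^{l+1}$. By
Lemma \ref{lemma:filtration} (1) for $\cA^{l+1}/J'$, there is a least
$s\geq0$ such that $t^sg^j\in J'$ for all $j$. Write
$t^sg^j=\mathbf a^j\cdot\mathbf v'$. The first implication of
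\eqref{eq:transfer} gives
\[
 \sum_jQ(\mathbf a^j\cdot\mathbf v)-t^{2s}p_*\in\fm H.
\]
If $s>0$, then $\mathbf a^j\cdot\mathbf v\in\fm J$ by \eqref{eq:aniso}. The
second implication yields $t^sg^j\in\fm J'$, contrary to the minimality of
$s$.

Hence $s=0$. By \eqref{eq:support}, $p_*\in T+t^\theta I$ for some
$\theta>0$. This means that $(1-t^\theta a)p_*\in T+t^{\alpha+\theta}\cA$
for some $a\in\cA$. Multiply by the square of a sufficiently long truncation
of the series $(1-t^\theta a)^{-1/2}$. We obtain
$p_*\in T+t^{\alpha+\theta}\cA$, which contradicts \eqref{eq:worst}.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:rational}$]
Assume $\omega_U<\infty$ and take an integer $D>\omega_U+2$. To each cell
$B(b,\rho)$ with $b\in U_+$, attach the Taylor polynomials of
$F,\widetilde G_0,\ldots,\widetilde G_l$ at $\xi=0$ of degree less than $D$.
By \eqref{eq:normal} they form a family as in Proposition
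\ref{prop:family}. The truncation errors are $O(\rho^{D-2})$ on the cell,
and in both approximation problems nearly optimal multipliers are bounded.
Therefore
\[
 E_N(\rho)\leq C(d_N(\rho)+\rho^{D-2}),\qquad
 d_N(\rho)\leq C(E_N(\rho)+\rho^{D-2}).
\]
Since $\ord E_N<D-2$, we get $\ord E_N=\ord d_N$ for every $N$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:main}$]
The set of global minimizers is compact, so it has a finite cover as in
Theorem \ref{thm:suff}. By Theorems \ref{thm:nec} and \ref{thm:suff}, the
limit $\alpha$ exists and equals $\min_U\omega_U$ for any such cover. It is
rational or $\infty$ by Theorem \ref{thm:rational}. Theorem \ref{thm:nec}
also gives $\alpha\leq\omega_z$ for every $z$. If all these inequalities
were strict, we could choose a cover with all $\omega_U>\alpha$, a
contradiction.
\end{proof}

\section{Newton diagrams}

Let $V\neq\emptyset$ and $S$ be finite subsets of $\Z_+^d\setminus\{0\}$,
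contained in $[0,D]^d$ for an integer $D$. An exponent vector is
\textit{even} if it lies in $(2\Z)^d$, and \textit{odd} otherwise. We write
$e_i$ for the standard basis of $\Z^d$.

\begin{definition}
A \textit{bisectional weight} is a real function $\phi$ on
$\{0,\ldots,2D\}^d$ with $\phi(0)=0$ such that
\begin{enumerate}
\item $2\phi(\beta)\geq\phi(\beta')+\phi(\beta'')$ whenever
$2\beta=\beta'+\beta''$;
\item for each $i$, the differences $\phi(\beta+e_i)-\phi(\beta)$ are either
all at least $1$, or all equal to one number $w_i\geq0$.
\end{enumerate}
Put $\phi(V)=\min_{\gamma\in V}\phi(\gamma)$ and
$\hat\phi(\mu)=\max_{\beta+\beta'=\mu}(\phi(\beta)+\phi(\beta'))$. With
$\inf\emptyset=\infty$, define
\[
 \kappa(V,S)=\inf\{\hat\phi(\mu)\mid\mu\in S,\
 \phi\text{ a bisectional weight},\ \hat\phi(\mu)<2\phi(V)\}.
\]
\end{definition}

Once $\mu$ and the alternatives in (2) are chosen, this is a finite linear
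program with some strict inequalities. For linear $\phi$, the inequality
$\hat\phi(\mu)<2\phi(V)$ says that $\mu$ lies strictly below a supporting
hyperplane of the Newton polyhedron $\conv(2V)+\R_+^d$. Nonlinear weights
can also detect exponents on or above the Newton diagram.

\begin{thm}\label{thm:newton}
Let $F=p+\sum_{\mu\in S}F_\mu x^\mu$ with all $F_\mu\neq0$. Suppose that for
some $\lambda>0$ the following hold.
\begin{enumerate}
\item $p=\sum_{\gamma,\gamma'\in V}p_{\gamma\gamma'}x^{\gamma+\gamma'}$ for
a symmetric matrix $(p_{\gamma\gamma'})$ with all eigenvalues at least
$\lambda$.
\item Each $\mu\in S$ is odd or has $F_\mu<0$.
\item $\sum_{\mu\in S\cap\conv(2V)}|F_\mu|<\lambda$.
\end{enumerate}
Then $\omega(F)=\kappa(V,S)$.
\end{thm}

Under the interiority condition of \cite[Theorem 4.12]{S}, Conditions (1)
and (2) hold if $p$ consists of the terms on the Newton diagram and the
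positive even terms above it. Then $S$ is the set of exponents which the
regularity condition of \cite{S} restricts. Theorem \ref{thm:newton} allows
these exponents to be arbitrary, but it requires the bound (3).

For a weight $\phi$, let $I$ be the set of indices for which the first
alternative holds. Let $\beta_I$ be $\beta$ with the coordinates outside $I$
replaced by $0$. Then
\[
 \phi(\beta)=\sum_{i\notin I}w_i\beta_i+|\beta_I|+\psi(\beta_I),
\]
where $\psi$ is nondecreasing, satisfies the midpoint inequalities and
vanishes at $0$. The next lemma extends weights to all degrees.

\begin{lemma}\label{lemma:extend}
Put $\beta\wedge D=(\min(\beta_i,D))_i$. The function
$\beta\mapsto\psi(\beta_I\wedge D)$ satisfies the midpoint inequalities on
all of $\Z_+^d$.
\end{lemma}

\begin{proof}
Let $2\beta=\beta'+\beta''$. In each coordinate with $\beta_i\geq D$,
replace the entries of all three vectors by $D$. This gives a midpoint
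triple in $[0,2D]^d$ with midpoint $\beta\wedge D$. Its endpoints dominate
$\beta'\wedge D$ and $\beta''\wedge D$, and $\psi$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:newton}$]
\textit{The inequality $\omega(F)\leq\kappa(V,S)$.}
Let $\hat\phi(\mu)<2\phi(V)$ and fix $N\geq dD$. Extend $\psi$ from
$[0,D]^d$ by Lemma \ref{lemma:extend}, and add a small positive multiple of
$\sum_{i\in I}\beta_i(2N-\beta_i)$. On $\{|\beta|\leq N\}$, all nontrivial
midpoint inequalities for $\psi$ become strict, and $\psi(\beta_I)>0$ for
$\beta_I\neq0$. We may also assume $w_i>0$. Choose a small $\eta>0$ with
$\hat\phi(\mu)+\eta<2\phi(V)$. These conditions are open, so we can take
$\eta$, the $w_i$ and the values of $\psi$ away from $0$ to be generic.

For signs $s_0$ and $s_i$ $(i\notin I)$, put $b_i=s_i\rho^{w_i}$ for
$i\notin I$ and $b_i=0$ for $i\in I$. Define a functional $L$ on polynomials
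of degree at most $2N$ as follows. First substitute $x_i=b_i$ for
$i\notin I$. On the remaining monomials set
\[
 L(x^{2\beta_I})=\rho^{2\phi(\beta_I)},\qquad
 L(x^{\mu_I})=s_0\rho^{\hat\phi(\mu_I)+\eta}\ \text{ if $\mu_I$ is odd},
\]
and let all other values be zero. When the moment matrix
$(L(x^{\beta_I+\beta'_I}))$ is scaled to have unit diagonal, its other
entries tend to $0$ with $\rho$. Hence $L\geq0$ on $\Sigma_N$. Also
$|L(x^{\nu_I})|\leq\rho^{|\nu_I|}$, so $|L(q)|\leq C\sup_{B(b,\rho)}|q|$.

By the Cauchy--Schwarz inequality, $L(p)=O(\rho^{2\phi(V)})$. Each nonzero
$L(x^\nu)$ with $\nu\in S$ is a power of $\rho$ up to sign, and by
genericity the exponents are distinct. The exponent for $\nu=\mu$ is
$\hat\phi(\mu)+\eta$ if $\mu_I$ is odd, and $\hat\phi(\mu)$ otherwise. Take
the $\nu$ with the least exponent. If $\nu$ is even, then $F_\nu L(x^\nu)<0$
by (2). If $\nu$ is odd, we achieve this by the choice of signs. Thus
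$L(F)\leq-\rho^{\hat\phi(\mu)+\eta}/C$, and so
$E_N(b,\rho)\geq\rho^{\hat\phi(\mu)+\eta}/C$. Since $b\to0$ and the
perturbations were arbitrarily small, the inequality follows.

\textit{The inequality $\omega(F)\geq\kappa(V,S)$.}
Fix $0<A<\kappa(V,S)$ and a small $\eta>0$. For $\mu\in S$ choose a linear
form $\ell_\mu$, and put
$c_\mu=\max_{\gamma\in V}\exp\ell_\mu(\mu-2\gamma)$. We take $\ell_\mu=0$ if
$\mu\in\conv(2V)$. Otherwise a separating form makes $c_\mu$ as small as we
like. By (3) we can arrange $\sum_\mu c_\mu|F_\mu|<\lambda$.

Let $N=2dD$, and let $L$ be a functional with $L(1)=1$ which is nonnegative
on
\[
 \mathcal C=\Sigma_N+(\rho^2-|x-b|^2)\Sigma_{N-1}.
\]
Put $\tau=\rho^{1-2\eta}$. We claim that $L(F)\geq-C\tau^A$, uniformly in
$L$ and in $b$ in a small ball $U$. By mixing $L$ with the uniform measure
on $B(b,\rho)$, we may assume that $[q]=L(q^2)^{1/2}$ is a norm. For
$\deg q<N$ we have $[(x_i-b_i)q]\leq\rho[q]$. With
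$I=\{i\mid|b_i|\leq\rho^{1-\eta}\}$ this gives
\[
 [x_iq]\leq2\rho^\eta\tau[q]\quad(i\in I),\qquad
 [x_iq]=(1+O(\rho^\eta))|b_i|[q]\quad(i\notin I).
\]
For $\mu\in S$ define $\phi$ by
\[
 \tau^{\phi(\beta)}\exp\ell_\mu(\beta)
 =[x^{\beta_I}]\prod_{i\notin I}|b_i|^{\beta_i}.
\]
The right hand side is $(1+o(1))[x^\beta]$. If $U$ and $\rho$ are small, the
Cauchy--Schwarz inequality and the above estimates show that $\phi$ is a
bisectional weight. Therefore $\hat\phi(\mu)\geq\min(A,2\phi(V))$, and
\[
 |L(x^\mu)|\leq\min_{\beta+\beta'=\mu}[x^\beta][x^{\beta'}]
 \leq C\tau^A+(c_\mu+o(1))\max_{\gamma\in V}[x^\gamma]^2.
\]
Since $L(p)\geq\lambda\sum_{\gamma\in V}[x^\gamma]^2$, the claim follows.

The constant $1$ is an interior point of $\mathcal C$ among polynomials of
degree at most $2N$. By separation,
\[
 F+2C\tau^A=|q|^2+(1-|x-b|^2/\rho^2)|q'|^2
\]
with polynomial vectors $q,q'$ of degree at most $N$. They are bounded on
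$B(b,\rho/2)$, hence on $B_\C(b,\rho/2)$. There the polynomial
$1-\sum_i(x_i-b_i)^2/\rho^2$ has a holomorphic square root. Lemma
\ref{lemma:trunc} gives $\omega(F)\geq A(1-2\eta)/(1+\eta)$.
\end{proof}

\begin{example}\label{ex:28}
Let $F=x^4+y^6+z^{14}+xy^2z^6$. Writing monomials for their exponents, we
take $V=\{x^2,y^3,z^7\}$ and $\mu=xy^2z^6$. The form
$W(\beta)=21\beta_1+14\beta_2+6\beta_3$ equals $84$ on the Newton diagram
and $85$ at $\mu$. Thus Theorem \ref{thm:newton} applies.

For $\theta>0$ consider the weight $\phi=W/6+(1/6+\theta)\min(W,42)$. No
divisor of $xy^2z^6$ has $W=42$, while $W(xyz)=41$. Hence
\[
 \hat\phi(\mu)=28+83\theta<28+84\theta=2\phi(V),
\]
and $\kappa\leq28$.

Conversely, let $\phi$ be any weight and $m=\phi(V)$. Put $s=1$ if $3\in I$,
and $s=w_3$ otherwise. Then $\phi(y^3z)\geq m+s$ and $\phi(z^6)\geq6m/7$.
The bisections
\begin{align*}
 (yz^5)^2&=z^7\cdot y^2z^3,&(y^2z^3)^2&=yz^5\cdot y^3z,\\
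 (y^2z^2)^2&=y^3\cdot yz^4,&(yz^4)^2&=z^6\cdot y^2z^2,
 &(xyz)^2&=x^2\cdot y^2z^2
\end{align*}
give $\phi(yz^5)\geq m+s/3$ and $\phi(xyz)\geq41m/42$. So
$\hat\phi(\mu)\geq83m/42+s/3$, and $\hat\phi(\mu)<2m$ forces $m>14s$. If
$3\notin I$, this contradicts $m\leq\phi(z^7)=7s$. If $3\in I$, it gives
$\hat\phi(\mu)>28$. Therefore $\omega(F)=28$.

We have $|xy^2z^6|\leq\max(x^4,y^6,z^{14})^{85/84}$, so the origin is the
only minimizer of $F$ on the unit ball. By Theorem \ref{thm:main},
$\epsilon_r=r^{-28+o(1)}$. The inactive ball constraint does not affect the
local order, by Theorem \ref{thm:constrained} below.
\end{example}

\begin{example}
Every rational number at least $4$ can be written as $4k/(k-j)$ with
integers $0\leq j<k$. Let $Q(y_1,\ldots,y_4)$ be a positive definite quartic
form which is not a sum of squares. One exists by Hilbert's theorem, since
$\Sigma_2$ is closed. Put
\[
 F=z^{2j}Q(y)+z^{2k}+\sum_iy_i^{4k+2}.
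\]
For large $C$, the polynomial $Q+C\rho^4$ has positive real part, hence a
holomorphic square root, on every complex ball of radius $\rho$ with real
center. Moreover $z^{2k}-C\rho^4z^{2j}+(C\rho^4)^{k/(k-j)}$ is a nonnegative
univariate polynomial, hence a sum of squares. Lemma \ref{lemma:trunc} gives
$\omega(F)\geq4k/(k-j)$.

On the other hand, for $\theta$ slightly larger than $2/(k-j)$,
\[
 F(\rho\xi,\rho^\theta)=\rho^{4+2j\theta}(Q(\xi)+o(1)).
\]
As $Q$ has positive distance from each closed cone $\Sigma_N$, we get
$\omega(F)\leq4+2j\theta$. Hence minimizing $F$ on the unit ball of $\R^5$
gives $\alpha=4k/(k-j)$.
\end{example}

\section{Constrained case}

With strict complementarity the constraints can be eliminated, as is done in
\cite[Section 5]{S} by division. The next theorem also shows that Theorem
\ref{thm:newton} may be applied in any analytic coordinates, and after
multiplication by a positive unit.

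\begin{thm}\label{thm:constrained}
Let $z$ be a global minimizer at which the gradients of the $h_j$ and of the
active $g_i$ are linearly independent, and the Lagrange multipliers of the
active $g_i$ are positive. Let $\iota$, with $\iota(0)=z$, be the inverse of
an analytic chart of the manifold on which these constraints vanish. Let $u$
be analytic with $u(0)>0$. Then
\[
 \omega_z=\omega(F_0),\qquad F_0=u\cdot(f\circ\iota-f_{\min}).
\]
\end{thm}

\begin{proof}
Regard $\iota$ as a map into the chart $y$, and choose an analytic $\pi$
with $\pi\circ\iota=\mathrm{id}$. The function $F-(F_0/u)\circ\pi$ vanishes
wherever all active $G_i$ vanish. Hence
\[
 F=(F_0/u)\circ\pi+\sum_{i\text{ active}}v_iG_i
\]
with analytic $v_i$. Differentiation at $0$ shows that the $v_i(0)$ are the
Lagrange multipliers, so $v_i(0)>0$.

Suppose that $|q|^2\in\Sigma_N$ approximates $F_0$ within $O(\rho^A)$ on the
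ball of radius $C\rho$ about $\pi(b)$. By \eqref{eq:bounded}, $q$ is bounded
on the corresponding complex ball. Lemma \ref{lemma:trunc}, applied to
$(q/\sqrt u)\circ\pi$ and the $\sqrt{v_i}$, gives $\omega_z\geq\omega(F_0)$.

Conversely, let $b=\iota(b')$. For active $i$ and $y$ in the complex image
of $\iota$, we have $\nabla G_i(b)(y-b)=O(|y-b|^2)$. So $\iota$ maps the
complex ball of radius $\rho/C$ about $b'$ into $B_\C(b,\rho)$. If
$\sum_iG_i|q_i|^2$ approximates $F$ on $B(b,\rho)$, its active terms vanish
along $\iota$. Apply Lemma \ref{lemma:trunc} to the vector formed by the
maps $\sqrt u\,(\sqrt{G_i}\,q_i)\circ\iota$ for the other indices $i$. This
gives $\omega(F_0)\geq\omega_z$.
\end{proof}

\begin{example}
Consider
\begin{align*}
 \min\ &f=w+x^4+y^6+z^{14}\\
 \text{s.t. }&g_1=w-xy^2z^6\geq0,\quad g_2=1-x^2-y^2-z^2-w^2\geq0.
\end{align*}
Here $f=g_1+F$, with $F$ as in Example \ref{ex:28}. The origin is the only
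minimizer, and $g_1$ is active there with multiplier $1$. Theorems
\ref{thm:constrained} and \ref{thm:main} give $\epsilon_r=r^{-28+o(1)}$.
\end{example}

\end{document}
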